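# How Simply Can the Generation Error of Distributed Diffusion Models Be Bounded? An Entropy Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the generation error bound of Qiao et al. (2025) for diffusion models trained by heterogeneous workers on pruned models. Training is handled by one descent inequality, applied to the loss of the worker who generates the samples. Sampling is handled by applying the classical logarithmic Sobolev inequality to a single reverse transition. The step errors then telescope because KL divergence is nonnegative. The argument needs no stochastic calculus, no differentiation in the noise level, and no martingale or monotonicity property of the score. It covers every admissible time grid, gives explicit constants, and removes three terms from the original bound. The printed statement omits an expectation and one factor of the smoothness constant, both present in its own derivation. We restore them and show that both are necessary.

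## 1. Introduction

Diffusion models generate data by learning to undo Gaussian noise (Ho et al., 2020). Given an accurate score estimate, their sampling error is nearly linear in the data dimension under only a second moment assumption (Benton et al., 2024). Qiao et al. (2025, Theorem 4.11) extended this guarantee to a score trained jointly by several workers, each updating a pruned copy of the model on its own data.

Their proof has two long parts. The first derives a convergence rate for the average loss and transfers it to an individual worker. The second combines Girsanov's theorem with the discretization estimate of Benton et al., which rests on Itô calculus and stochastic localization. This suggests two questions. **(1) Is the average loss needed?** The conclusion concerns one worker, and every other worker's gradient is already a bounded perturbation of that worker's gradient. **(2) Is continuous time needed?** The sampler takes finitely many Gaussian steps and evaluates the score only on the grid.

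We show that neither is needed. The proof rests on three observations:

- A training round is one inexact gradient step on any chosen worker's loss. A single scalar inequality controls noise, heterogeneity, pruning and local drift together.
- The error of a sampling step is a Gaussian cross-entropy minus an entropy. The first is explicit, and the logarithmic Sobolev inequality bounds the second.
- The resulting bound dominates a KL divergence, so it is nonnegative. This is enough to make it telescope on an arbitrary admissible grid.

Two corrections to the printed theorem are required. The bound must be read in expectation over training, and its pruning term must contain $w^2L^2$ in place of $w^2L$. Both features appear in equation (18) of Qiao et al. Appendix A shows that the statement is false without them.

## 2. Related Work

Polynomial sampling bounds under weak data assumptions were obtained by Chen et al. (2023a;b). Benton et al. (2024) made the dimension dependence nearly linear for the sampler studied here. Conforti et al. (2023) and Koike (2026) reached comparable bounds for related samplers, using stochastic control and the Föllmer process respectively.

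The closest work is the elementary analysis of Reeves & Pfister (2025). They split each step into a cross-entropy and an entropy, as we do. They then integrate the I–MMSE identity between noise levels and use monotonicity of the MMSE to telescope. Wainwright (2026) gives a short proof of finer bounds, expressed through the derivative of the MMSE. Both papers treat the Euler scheme for stochastic localization, whose mean and variance differ from those of the present sampler. A similar entropy computation for the heat flow appears in arXiv:2612.27425, Appendix J. For the reduction to single reverse kernels, see also Chen et al. (2026) and Lu (2026).

Our argument removes the integration over noise levels and the monotonicity step, and it needs no comparison between samplers. The entropy estimate (10) is not new as an inequality, since it also follows from de Bruijn's identity and Stam's Fisher information inequality. What we offer is the direct route to it and the summation in Lemma 4.7.

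On the training side, the coverage parameter $\Gamma^*$ and its use in coordinate-wise averaging come from the literature on heterogeneous model reduction (Zhou et al., 2023). The inexact descent inequality is standard for biased gradients (Ajalloeian & Stich, 2020). Applying it to an individual loss removes the transfer step of Qiao et al.

## 3. Training Description

We use the setting of Qiao et al. (2025). Worker $n\in\{1,\dots,N\}$ has a data distribution $q_{n,0}$ on $\mathbb R^d$. Its forward process is the Ornstein–Uhlenbeck Markov process with $X_{n,0}\sim q_{n,0}$, marginals $q_{n,t}$, and transitions

$$X_{n,t+\gamma}\mid X_{n,t}\sim\mathcal N\big(e^{-\gamma}X_{n,t},\,(1-e^{-2\gamma})I_d\big).$$

Fix $T\ge1$ and a grid $0=t_0<\dots<t_K=T-\delta$ with $\delta>0$. Put $\tau_k=T-t_k$ and $b_k=\min\{1,\tau_k\}$. Throughout, for some $\kappa>0$ that need not be small,

$$\gamma_k:=t_{k+1}-t_k\le\kappa\,b_{k+1}.\tag{1}$$

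For a given worker $n$, write

$$Y_k=X_{n,\tau_k},\qquad u_k=\nabla\log q_{n,\tau_k}(Y_k),\qquad J_k=\mathbb E\|u_k\|^2.$$

A score model $s_\theta$, $\theta\in\mathbb R^D$, has score loss and denoising loss

$$\mathcal L_n(\theta)=\sum_{k<K}\gamma_k\mathbb E\|s_\theta(Y_k,\tau_k)-u_k\|^2,\qquad F_n(\theta)=\sum_{k<K}\gamma_k\mathbb E\|s_\theta(Y_k,\tau_k)-\nabla\log q(Y_k\mid X_{n,0})\|^2.$$

Let $F=\frac1N\sum_nF_n$. Training starts from a fixed $\theta_0$, and round $r=0,\dots,R-1$ has three stages.

- **Pruning.** Worker $j$ chooses a mask $m_{r,j}\in\{0,1\}^D$ and sets $\theta_{r,j,0}=\theta_r\odot m_{r,j}$.
- **Local training.** For $s=0,\dots,S-1$, it computes a stochastic gradient $G_{j,s}=\nabla f_j(\theta_{r,j,s},\xi_{r,j,s})$ on a fresh sample and sets $\theta_{r,j,s+1}=\theta_{r,j,s}-\eta\,G_{j,s}\odot m_{r,j}$.
- **Aggregation.** The coordinate $\theta_{r+1}^{(i)}$ is the average of $\theta_{r,j,S}^{(i)}$ over $j\in N_r^{(i)}=\{j:m_{r,j}^{(i)}=1\}$. Each such set has at least $\Gamma^*\ge1$ members.

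Sampling starts from $\widehat Y_0\sim\pi_d=\mathcal N(0,I_d)$ and uses independent standard Gaussian vectors $\epsilon_k$:

$$\widehat Y_{k+1}=e^{\gamma_k}\widehat Y_k+2(e^{\gamma_k}-1)\,s_{\theta_R}(\widehat Y_k,\tau_k)+\sqrt{e^{2\gamma_k}-1}\;\epsilon_k.\tag{2}$$

The law of $\widehat Y_K$ given $\theta_R$ is denoted by $p_{n,t_K}$.

## 4. Main Results

We bound $\mathrm{KL}(q_{n,\delta}\|p_{n,t_K})$ under the four assumptions of Qiao et al.

**Assumption 4.1** (Lipschitzian Gradient). Every $F_j$ is finite and has an $L$-Lipschitz gradient.

**Assumption 4.2** (Pruning-induced Error). In every round, $\|\theta_r-\theta_r\odot m_{r,j}\|\le w$ for all $j$.

**Assumption 4.3** (Bounded Variance). For all $j$ and $\theta$,

$$\mathbb E\|\nabla f_j(\theta,\xi)-\nabla F_j(\theta)\|^2\le\sigma_1^2,\qquad\|\nabla F_j(\theta)-\nabla F(\theta)\|\le\sigma_2.$$

**Assumption 4.4** (Data Distribution). The moments $M_{n,2}=\mathbb E\|X_{n,0}\|^2$ are finite.

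Besides the basic properties of KL divergence, we use two classical facts.

The first is the Euclidean logarithmic Sobolev inequality (Stam, 1959; Gross, 1975). For every $\lambda>0$ and every smooth positive probability density $\mu$ on $\mathbb R^d$ with finite second moment,

$$\int\mu\log\mu\le\frac\lambda2\int\mu\,\|\nabla\log\mu\|^2-d-\frac d2\log(2\pi\lambda).\tag{3}$$

This is Theorem 8.14 of Lieb & Loss (2001), applied to $\sqrt\mu$. It holds for all such densities, so it imposes no condition on the data.

The second is Tweedie's formula (see Efron, 2011). Let $Y=V+\sqrt\lambda Z$, where $Z$ is standard Gaussian and independent of $V$. Differentiating the density $p$ of $Y$ under the integral gives

$$\mathbb E[Z\mid Y]=-\sqrt\lambda\,\nabla\log p(Y).\tag{4}$$

In particular, $u_k$ is the conditional expectation given $Y_k$ of $\nabla\log q(Y_k\mid X_{n,0})$, whose second moment is $d/(1-e^{-2\tau_k})\le2d/b_k$. By Jensen's inequality and (1),

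$$b_kJ_k\le2d,\qquad\gamma_kJ_k\le2\kappa d.\tag{5}$$

Pythagoras' theorem gives the denoising identity of Vincent (2011):

$$\mathcal L_n=F_n+C_1^*,\qquad C_1^*=\sum_{k<K}\gamma_k\Big(J_k-\frac d{1-e^{-2\tau_k}}\Big)\le0.\tag{6}$$

The constant $C_1$ of Qiao et al. is any number at least $C_1^*$. We cover all such values, including the negative ones.

Fix a worker $n$. The proof has three steps.

**Step 1:** Lemma 4.5 bounds this worker's loss after training.

**Step 2:** Lemma 4.6 bounds the error of one sampling step.

**Step 3:** Lemma 4.7 sums these errors, and Theorem 4.8 follows.

**Lemma 4.5** (Local Loss Bound). *If $0<\eta\le\sqrt{\Gamma^*/(16S^2L^2N)}$, then*

$$\mathbb E\,\mathcal L_n(\theta_R)\le\mathcal L_n(\theta_0)+\frac{\eta SRN}{\Gamma^*}\beta^2,\qquad\beta:=\sigma_1+2\sigma_2+Lw.$$

*Proof.* Put $h=\eta S$ and $\rho=N/\Gamma^*\ge1$, so that $hL\le1/(4\sqrt\rho)$. Write $\|V\|_{L^2}=(\mathbb E\|V\|^2)^{1/2}$. Fix a round $r$ and let

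$$g=\nabla F_n(\theta_r),\qquad\Delta=\max_{j,s}\|G_{j,s}-g\|_{L^2}.$$

By induction, Assumptions 4.1 and 4.3 make all iterates and gradients square integrable, so $\Delta<\infty$.

Each local iterate is within $w+h(\|g\|_{L^2}+\Delta)$ of $\theta_r$ in $L^2$. Since $\|\nabla F_j-\nabla F_n\|\le2\sigma_2$, the triangle inequality gives

$$\Delta\le\beta+hL\,(\|g\|_{L^2}+\Delta).$$

Hence $3\sqrt\rho\,\Delta\le4\sqrt\rho\,\beta+\|g\|_{L^2}$. Using $(4x+y)^2\le9(2x^2+y^2)$, we obtain

$$\rho\Delta^2\le2\rho\beta^2+\mathbb E\|g\|^2.\tag{7}$$

The aggregation rule reads $\theta_{r+1}=\theta_r-h(g+\zeta)$, where $\zeta^{(i)}$ is the average of $(G_{j,s}-g)^{(i)}$ over $j\in N_r^{(i)}$ and $s<S$. Jensen's inequality in each coordinate gives

$$\mathbb E\|\zeta\|^2\le\frac1{\Gamma^*S}\sum_{j,s}\mathbb E\|G_{j,s}-g\|^2\le\rho\Delta^2.\tag{8}$$

Finally, smoothness and $hL\le1$ give

$$F_n(\theta_{r+1})-F_n(\theta_r)\le-h\langle g,g+\zeta\rangle+\frac h2\|g+\zeta\|^2=\frac h2\big(\|\zeta\|^2-\|g\|^2\big).$$

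By (7) and (8), the right side has expectation at most $h\rho\beta^2$. Sum over $r$ and use (6). ∎

We turn to sampling. For a square integrable function $v$ of $Y_k$, define the error of step $k$ with score estimate $v$ by

$$\mathcal E_k(v)=\mathbb E\,\mathrm{KL}\Big(\mathrm{Law}(Y_{k+1}\mid Y_k)\;\Big\|\;\mathcal N\big(e^{\gamma_k}Y_k+2(e^{\gamma_k}-1)v,\ (e^{2\gamma_k}-1)I_d\big)\Big).$$

**Lemma 4.6** (One-Step Error). *For every such $v$,*

$$\mathcal E_k(v)\le2\gamma_k\mathbb E\|v-u_k\|^2+\gamma_kB_k,\qquad B_k:=J_{k+1}-J_k+4\kappa d.\tag{9}$$

*Proof.* Write $\gamma=\gamma_k$, $a=1-e^{-\gamma}$ and $\lambda=1-e^{-2\gamma}$. Then $Y_k=e^{-\gamma}Y_{k+1}+\sqrt\lambda Z$, with $Z$ standard Gaussian and independent of $Y_{k+1}$. Let $\mu$ and $\nu$ be the first and second conditional densities in $\mathcal E_k(v)$.

By Bayes' rule,

$$\mu(x)\propto q_{n,\tau_{k+1}}(x)\exp\big(-\|Y_k-e^{-\gamma}x\|^2/(2\lambda)\big).$$

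Thus $\nabla\log\mu(Y_{k+1})=u_{k+1}+e^{-\gamma}Z/\sqrt\lambda$. By independence, this vector has second moment $J_{k+1}+d(1-\lambda)/\lambda$. Applying (3) to $\mu$ and averaging over $Y_k$ gives

$$\mathbb E\log\mu(Y_{k+1})\le\frac\lambda2(J_{k+1}-d)-\frac d2\log(2\pi e\lambda).\tag{10}$$

The Gaussian $\nu$ has covariance $e^{2\gamma}\lambda I_d$, and $Y_{k+1}$ differs from the mean of $\nu$ by $-e^\gamma(\sqrt\lambda Z+2av)$. By (4), $\mathbb E\langle Z,v\rangle=-\sqrt\lambda\,\mathbb E\langle u_k,v\rangle$. Therefore

$$-\mathbb E\log\nu(Y_{k+1})=\frac d2\log(2\pi e\lambda)+d\gamma-2a\,\mathbb E\langle u_k,v\rangle+\frac{2a^2}\lambda\mathbb E\|v\|^2.\tag{11}$$

Add (10) and (11). Since $\gamma-\gamma^2\le\lambda/2\le\gamma$ and $2a^2/\lambda=2\tanh(\gamma/2)\le\gamma$,

$$\begin{aligned}\mathcal E_k(v)&\le\gamma J_{k+1}+d\gamma^2+\gamma\mathbb E\|v\|^2-2a\,\mathbb E\langle u_k,v\rangle\\&=\gamma(J_{k+1}-J_k)+d\gamma^2+\gamma\mathbb E\|v-u_k\|^2+2(\gamma-a)\mathbb E\langle u_k,v\rangle.\end{aligned}$$

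We have $2\langle u_k,v\rangle\le\|v-u_k\|^2+3\|u_k\|^2$ and $0\le\gamma-a\le\min\{\gamma,\gamma^2/2\}$. The last term above is therefore at most $\gamma\mathbb E\|v-u_k\|^2+\frac32\gamma^2J_k$. By (1) and (5), $\gamma(d+\frac32J_k)\le4\kappa d$, which proves (9). ∎

**Lemma 4.7** (Accumulated Error). *For every value of $\theta_R$,*

$$\mathrm{KL}(q_{n,\delta}\|p_{n,t_K})\le2\mathcal L_n(\theta_R)+6\kappa^2dK+2\kappa d+(d+M_{n,2})e^{-2T}.$$

*Proof.* The sequence $(Y_k)$ is a reversed Markov chain, hence is Markov. Data processing, the chain rule and (9) give

$$\mathrm{KL}(q_{n,\delta}\|p_{n,t_K})\le\mathrm{KL}(q_{n,T}\|\pi_d)+2\mathcal L_n(\theta_R)+\sum_{k<K}\gamma_kB_k.$$

Taking $v=u_k$ in (9) shows that $B_k\ge0$. We may therefore replace $\gamma_k$ by its upper bound (1). Using $b_k-b_{k+1}\le\gamma_k$ and (5), we get

$$\gamma_kB_k\le\kappa b_{k+1}B_k\le\kappa\,(b_{k+1}J_{k+1}-b_kJ_k)+6\kappa^2d.$$

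The sum telescopes, and by (5) it is at most $2\kappa d+6\kappa^2dK$.

For the initial term, put $x=e^{-2T}\le\frac12$. Convexity of KL and $-\log(1-x)\le2x$ give

$$\mathrm{KL}(q_{n,T}\|\pi_d)\le\mathbb E\,\mathrm{KL}\big(\mathcal N(\sqrt x\,X_{n,0},(1-x)I_d)\,\big\|\,\pi_d\big)=\frac{xM_{n,2}-xd-d\log(1-x)}2\le(d+M_{n,2})x.\qquad∎$$

**Theorem 4.8** (Generation Error Bound). *Let Assumptions 4.1–4.4 and (1) hold, with $T\ge1$ and $0<\eta\le\sqrt{\Gamma^*/(16S^2L^2N)}$. Then every worker $n$ satisfies*

$$\mathbb E\,\mathrm{KL}(q_{n,\delta}\|p_{n,t_K})\le2\mathcal L_n(\theta_0)+\frac{2\eta SRN}{\Gamma^*}(\sigma_1+2\sigma_2+Lw)^2+6\kappa^2dK+2\kappa d+(d+M_{n,2})e^{-2T}.\tag{12}$$

*In particular, for every $C_1\ge C_1^*$,*

$$\begin{aligned}\tfrac1{12}\,\mathbb E\,\mathrm{KL}(q_{n,\delta}\|p_{n,t_K})\le{}&|F_n(\theta_0)-F(\theta_0)|+\sigma_2\mathbb E\|\theta_R-\theta_0\|+F(\theta_0)+C_1\\&+\frac{\eta SRw^2L^2N}{\Gamma^*}+\frac{\eta SRN(\sigma_1^2+\sigma_2^2)}{\Gamma^*}+\frac{\eta^2SRLN\sigma_1^2}{(\Gamma^*)^2}\\&+\kappa^2dK+\kappa M_{n,2}+\kappa dT+(d+M_{n,2})e^{-2T}.\end{aligned}\tag{13}$$

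*Proof.* Take expectations in Lemma 4.7 and apply Lemma 4.5 to obtain (12). For (13), use $T\ge1$, the inequality $\beta^2\le6(\sigma_1^2+\sigma_2^2+L^2w^2)$, and the following consequence of (6):

$$0\le\mathcal L_n(\theta_0)\le|F_n(\theta_0)-F(\theta_0)|+F(\theta_0)+C_1.\qquad∎$$

Inequality (13) is Theorem 4.11 of Qiao et al. with the two corrections from Section 1. Their range of learning rates, $\eta\le\min\{\sqrt{\Gamma^*/(640S^2L^2N)},1\}$, is contained in ours. The version with $w^2L$ also follows, with constant $12\max\{1,L\}$.

Inequality (12) is stronger. It shows that the terms $\sigma_2\mathbb E\|\theta_R-\theta_0\|$, $\eta^2SRLN\sigma_1^2/(\Gamma^*)^2$ and $\kappa M_{n,2}$ can all be deleted. Like the original bound, it retains the initial loss. It thus limits how much training can worsen the model, without asserting that training improves it.

*Remark* 4.9 (Hyperparameter Selection). Let $\varepsilon,\delta\in(0,1)$ and set

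$$T=\max\Big\{1,\tfrac12\log\frac{d+M_{n,2}}\varepsilon\Big\},\qquad H=T+\log\frac1\delta,\qquad\kappa=\frac\varepsilon{dH}.$$

Iterating $\tau\mapsto\min\{T,\tau+\kappa\min\{1,\tau\}\}$ from $\delta$ produces a grid satisfying (1), with $K=O(H/\kappa)=O(dH^2/\varepsilon)$. If also $\eta\le\varepsilon\Gamma^*/(SRN\beta^2)$, the right side of (12) is $2\mathcal L_n(\theta_0)+O(\varepsilon)$.

## 5. Conclusion

The generation error bound for distributed diffusion models follows from one inexact descent inequality, one entropy inequality and a telescoping sum. Lemma 4.5 replaces Lemmas 4.6 and 4.7 and Appendix C of Qiao et al. Our Lemmas 4.6 and 4.7 do the work of their Lemmas 4.5, 4.9 and 4.10, including the stochastic localization and Girsanov arguments imported there. The resulting bound has fewer terms and explicit constants.

## References

Ajalloeian, A. and Stich, S. U. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

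Benton, J., De Bortoli, V., Doucet, A., and Deligiannidis, G. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. *ICLR*, 2024.

Chen, F., Chewi, S., Daskalakis, C., and Rakhlin, A. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026.

Chen, H., Lee, H., and Lu, J. Improved analysis of score-based generative modeling: User-friendly bounds under minimal smoothness assumptions. *ICML*, 2023a.

Chen, S., Chewi, S., Li, J., Li, Y., Salim, A., and Zhang, A. R. Sampling is as easy as learning the score: Theory for diffusion models with minimal data assumptions. *ICLR*, 2023b.

Conforti, G., Durmus, A., and Gentiloni Silveri, M. KL convergence guarantees for score diffusion models under minimal data assumptions. arXiv:2308.12240, 2023.

Efron, B. Tweedie's formula and selection bias. *J. Amer. Statist. Assoc.*, 106:1602–1614, 2011.

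Gross, L. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 97:1061–1083, 1975.

Ho, J., Jain, A., and Abbeel, P. Denoising diffusion probabilistic models. *NeurIPS*, 2020.

Koike, Y. Connections between the Föllmer process and the denoising diffusion probabilistic model. arXiv:2605.18040, 2026.

*Learning a distribution can be exponentially easier than learning its score.* arXiv:2612.27425, 2026.

Lieb, E. H. and Loss, M. *Analysis*, 2nd edition. American Mathematical Society, 2001.

Lu, J. A mathematical introduction to diffusion models. arXiv:2607.01693, 2026.

Qiao, J., Liu, Y., Yuan, Y., Zhang, X., Cai, Z., and Yu, D. How distributed collaboration influences the diffusion model training? A theoretical perspective. *ICML*, PMLR 267:50171–50188, 2025.

Reeves, G. and Pfister, H. D. Information-theoretic proofs for diffusion sampling. arXiv:2502.02305, 2025.

Stam, A. J. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 2:101–112, 1959.

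Vincent, P. A connection between score matching and denoising autoencoders. *Neural Computation*, 23:1661–1674, 2011.

Wainwright, M. J. Denoising growth complexity: Data geometry and certified schedules for diffusion sampling. arXiv:2607.26285, 2026.

Zhou, H., Lan, T., Venkataramani, G., and Ding, W. Every parameter matters: Ensuring the convergence of federated learning with dynamic heterogeneous models reduction. *NeurIPS*, 2023.

## A. Necessity of the Two Corrections

This appendix is not used in the proof. It shows that the printed statement fails when the implied constant is absolute and $C_1$ is determined by the data and the grid.

**The factor $L^2$.** Take $d=1$, $N=D=2$, $R=S=K=1$, $T=2$ and $\delta=\kappa=1$. Give both workers the point mass at $0$, so that $M_{n,2}=C_1^*=0$. For $L\ge1$, use the model

$$s_\theta(y,t)=-\frac y{1-e^{-2t}}+\frac{\sqrt L}2\big(\theta^{(1)}-\theta^{(2)}\big).$$

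Then $F_1=F_2=\frac L4(\theta^{(1)}-\theta^{(2)})^2$, whose gradient is $L$-Lipschitz. Use exact gradients, $\theta_0=(\frac12,\frac12)$, masks $(1,1)$ and $(1,0)$, and $\eta=1/(40L)$. All hypotheses of Qiao et al. hold with $\Gamma^*=1$, $w^2=\frac12$ and $\sigma_1=\sigma_2=1$.

The first worker stays at $\theta_0$, and the second moves to $(\frac12-\frac1{160},0)$. Hence $\theta_1=(\frac12-\frac1{320},\frac12)$. By (2), the output is Gaussian with mean $-(e-1)\sqrt L/320$ and variance independent of $L$. The target is a fixed centered Gaussian, so the KL divergence grows linearly in $L$.

The printed pruning term $\eta SRw^2LN/\Gamma^*$ equals $1/40$, and every other term in (13) stays bounded as $L\to\infty$. Thus $L^2$ cannot be replaced by $L$.

**The expectation.** In the same example, take $L=1$ and full masks. Add independent standard Gaussian noise to the gradients, and set $\sigma_1^2=2$. Then $\theta_1-\theta_0$ has full support in $\mathbb R^2$. Along the direction $(1,-1)$, the KL divergence grows quadratically in $\|\theta_1-\theta_0\|$, while the printed right side grows linearly. For any constant, the bound without an expectation therefore fails with positive probability.
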